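\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\defeq}{\triangleq}
\newtheorem{theorem}{Theorem}
\renewcommand\arraystretch{1.25}

\title{Nonlattice Tessellations Are Better Quantizers Than\\ the Best Known Lattices in Dimensions 14, 15, and 16}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Periodic nonlattice quantizers with congruent Voronoi regions are constructed in dimensions 14, 15, and 16 from the Nordstrom--Robinson code. Their normalized second moments are proved to be less than $0.06924$, $0.06875$, and $0.06828$. They therefore surpass the best previously reported quantizers in these dimensions: the parametric 14-dimensional lattice of Pook-Kolb, Agrell, and Allen, the dual of the laminated lattice $\Lambda_{15}$, and the Barnes--Wall lattice. The proof uses the combinatorial designs in the code to reduce each bound to explicit integrals in one variable. No improvement is obtained among lattices, or in dimension 13.
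\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} \emph{quantizer problem} asks how points of a given density should be placed in $\R^n$ so that a random vector has the least mean squared distance to the nearest of them \cite{gersho}, \cite[Ch.~2]{splag}. The figure of merit is the normalized second moment (NSM) $G$. Most work has concerned lattices, and the optimal lattice is known in dimensions up to four \cite{barnes,liu}.

In higher dimensions, progress has come from constructions. In dimension $14$, Lyu et al.\ reached $G\approx0.06952$ with a lattice over the Eisenstein integers \cite{lyu}. Pook-Kolb, Agrell, and Allen lowered this to $0.069\,261\,78$ by optimizing a scale factor in a glued lattice, and similarly obtained $0.069\,697\,64$ in dimension $13$ \cite{param}. In dimension $15$, the best reported value is $0.06887$, attained by $\Lambda_{15}^*$ \cite{opt}. In dimension $16$, the record has belonged since 1984 to the Barnes--Wall lattice \cite{cs84}, whose NSM is $0.068\,297\,62$ \cite{bw}. Each of these four lattices is conjectured to be the optimal lattice in its dimension \cite{param}.

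A quantizer need not be a lattice. Agrell and Eriksson found nonlattice tessellations that beat the best known lattices in dimensions $7$ and $9$ \cite{ae}, and Ahrend and Dutour Sikiri\'c recently did so in dimensions $5$ and $6$ \cite{ads}. We know of no earlier example in the dimensions studied here.

We apply Construction~A of Leech and Sloane \cite[Ch.~5]{splag} to the Nordstrom--Robinson code $\cN_{16}$ \cite{nr} and two codes derived from it. Kudryashov and Yurkov used the same construction with linear codes to design lattice quantizers \cite{ky}, and it is a classical source of nonlattice sphere packings.

\begin{theorem}\label{th}
Let $\cN_{14}$, $\cN_{15}$, and $\cN_{16}$ be the binary codes with (length, size, distance) equal to $(14,128,5)$, $(15,256,5)$, and $(16,256,6)$ defined in Sec.~\ref{sec:codes}. Each periodic nonlattice set $\cQ_n\defeq\cN_n+2\Z^n$ has congruent Voronoi regions, and
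\begin{equation}
G(\cQ_{14})<0.06924,\qquad G(\cQ_{15})<0.06875,\qquad G(\cQ_{16})<0.06828 .
\end{equation}
\end{theorem}

Sec.~\ref{sec:def} expresses the NSM through the expected minimum weight in a family of sets. Sec.~\ref{sec:fam} describes the families that occur, and Sec.~\ref{sec:bounds} bounds their minima. The three dimensions are then treated in turn. The proof does not construct the Voronoi regions, and it uses no random sampling.

\section{Quantizer Definitions}\label{sec:def}

\subsection{Basic notions}

A periodic set $\cQ\subset\R^n$ with volume $V$ per point has NSM
\begin{equation}
G(\cQ)\defeq\frac{1}{nV^{2/n}}\,\E\min_{q\in\cQ}\|x-q\|^2,
\end{equation}
where $x$ is uniform over a period. For a lattice, this is the usual definition.

Let $\cQ=C+2\Z^n$ for a code $C\subseteq\{0,1\}^n$, so that $V=2^n/|C|$. Let $z_i$ be the parity of the integer nearest to $x_i$, let $d_i$ be the distance to that integer, and set $u_i=1-2d_i$. Then $z$ is uniform on $\{0,1\}^n$, and $u$ is independent of $z$ and uniform on $[0,1]^n$. Moving to the nearest integer of the other parity increases the squared error by $(1-d_i)^2-d_i^2=u_i$, as in soft-decision decoding. Define
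\begin{equation}
\cF(z)\defeq\big\{\{i\colon c_i\ne z_i\}\colon c\in C\big\},\qquad u(S)\defeq\sum_{i\in S}u_i,
\end{equation}
and, for any family $\cF$ of sets,
\begin{equation}
\varphi(\cF)\defeq\E\min_{S\in\cF}u(S)=\int_0^\infty\Pr[u(S)>t\text{ for all }S\in\cF]\dd t .
\end{equation}
Since $\E d_i^2=1/12$,
\begin{equation}\label{eq:G}
G(C+2\Z^n)=\frac{n/12+W}{nV^{2/n}},\qquad W\defeq2^{-n}\sum_z\varphi(\cF(z)).
\end{equation}
We write $W_n$ for the value of $W$ when $C=\cN_n$. Discarding sets from a family cannot decrease $\varphi$.

Coordinates will be called \emph{points}, and sets of two to five points will be called \emph{pairs, triples, quads}, and \emph{quints}. With $x_+\defeq\max(x,0)$, a set of $j$ points has weight above $t$ with probability
\begin{equation}
P_j(t)\defeq1-\frac1{j!}\sum_{i=0}^j(-1)^i\binom ji(t-i)_+^j .
\end{equation}

\subsection{The codes}\label{sec:codes}

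We use the following known properties of $\cN_{16}$ \cite[Chs.~2, 15]{ms}, \cite{gp}. It has $256$ words of even weight, including $0$, and minimum distance $6$. Its group of Hamming isometries is transitive on the codewords, and the stabilizer of a codeword is $3$-transitive on the coordinates. The $112$ words at distance $6$ from any codeword differ from it on the blocks of a $3$-$(16,6,4)$ design. Thus any one, two, or three points lie in $42$, $14$, or $4$ blocks, respectively.

Deleting a coordinate $p$ gives $\cN_{15}$. Keeping the words of $\cN_{15}$ with a prescribed value in a coordinate $k$, and then deleting $k$, gives $\cN_{14}$. None of the three codes has the parameters of a linear code, so the $\cQ_n$ are not lattices.

By $3$-transitivity, the isometries that fix the positions $p$ and $k$ are still transitive on $\cN_{16}$. Hence all choices above give equivalent codes, and each $\cN_n$ has an isometry group that is transitive on its words. Hamming isometries extend to isometries of $\R^n$, composed of coordinate permutations and reflections $x_i\mapsto1-x_i$. The Voronoi regions of $\cQ_n$ are therefore congruent.

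\section{The Set Families}\label{sec:fam}

We sort the vectors $z$ into types by their distance from the code. The \emph{multiplicity} of a type is the number of its vectors divided by $256$. All later bounds use only the incidences listed here, so they hold for every vector of a given type.

\subsection{Length 16}

Two sets in $\cF(z)$ differ in at least six points. Hence two triples are disjoint, two quads share at most one point, a triple and a quint share at most one, and two quints share at most two. Flipping $z_x$ adds $x$ to, or removes it from, every set. Type $B_d$ consists of the vectors at distance $d$ from $\cN_{16}$.

\begin{itemize}
\item[$B_0$:] The multiplicity is $1$, and $\varphi=0$.
\item[$B_1$:] The multiplicity is $16$. The family contains a singleton and $42$ quints disjoint from it.
\item[$B_2$:] The multiplicity is $120$. The family contains a pair and $14$ quads on the other $14$ points. Each of these points is in four quads.
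\item[$B_3$:] The four blocks through one triple show that there are exactly five triples. They cover all points but one, which we call $o$. The multiplicity is $\binom{16}{3}/5=112$.
\item[$B_4$:] Since $16+112=128$, every odd vector has type $B_1$ or $B_3$. The remaining even vectors have multiplicity $7$, and all their neighbors have type $B_3$. Hence each point is in five quads. These $20$ quads cover each pair of points once and form an affine plane of order $4$.
\end{itemize}

We also need the quints of type $B_3$. Flipping a point $x\ne o$ gives type $B_2$, and the quints through $x$ become the ten quads avoiding $x$. It follows that $x$ is in ten quints, that two points in different triples are in three, and that $\{x,o\}$ is in four. Thus $o$ is in $15$ quints, and there are $(150+15)/5=33$ quints. Of the $528$ pairs of quints, $90\binom32+15\binom42=360$ share two points.

\subsection{Length 15}

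Extend $z\in\{0,1\}^{15}$ to an even vector. The family of $z$ is obtained by deleting $p$ from every set in the family of the extension. Apart from the codewords, there are three types.

\begin{itemize}
\item[$A_1$:] This is $B_2$ with $p$ in the pair, and has multiplicity $15$. It contains a singleton and the $14$ quads of $B_2$.
\item[$A_2$:] This is $B_2$ with $p$ outside the pair, and has multiplicity $105$. It contains a pair and four triples, which are disjoint and leave one point $o$ uncovered, and ten quads. Six \emph{$\alpha$-quads} avoid $o$ and meet every triple. Four \emph{$\beta$-quads} contain $o$ and cover the twelve triple points once, so they miss different triples. Each triple point is in one $\beta$-quad and two $\alpha$-quads.
\item[$A_3$:] This comes from $B_4$ and has multiplicity $7$. It contains five disjoint triples and $15$ quads, each meeting four triples. By parallelism in the affine plane, two quads are disjoint if they miss the same triple ($15$ pairs) and intersect otherwise ($90$ pairs).
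\end{itemize}
We write $A_2^\circ$ and $A_3^\circ$ for the subfamilies just listed.

In type $A_2$, the odd extension of $z$ has type $B_3$, with one triple consisting of $p$ and the pair. Its ten quints through $p$ give the ten quads, and its other $23$ quints belong to $\cF(z)$. These $23$ quints have the following incidences.
\begin{itemize}
\item[($i$)] Twenty meet the pair in one point, and three miss it.
\item[($ii$)] Of the $92$ quint--triple combinations, $12\cdot7=84$ share a point and $8$ do not.
\item[($iii$)] Of the $230$ quint--quad combinations, $6\cdot12+4\cdot15=132$ share two points, as is seen by counting the quints through each two points of a quad. The intersection sizes sum to $12\cdot3\cdot7+4\cdot11=296$. Hence $32$ share one point and $66$ share none.
\item[($iv$)] Among the quints through $p$, there are $12\binom32+\binom42=42$ pairs sharing two points. Hence $360-42-132=186$ of the $253$ pairs of quints avoiding $p$ share two points.
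\end{itemize}

\section{Bounds on the Minimum Weight}\label{sec:bounds}

\subsection{Triples and quads}

Let $Z$ be the least weight among the four triples and ten quads of $A_2^\circ$, and let $R(t)\defeq\Pr[Z>t]$. The pair is disjoint from these sets, so
\begin{equation}\label{eq:A2}
\varphi(A_2^\circ)=\int_0^\infty P_2R\dd t .
\end{equation}
We bound $R$ by inclusion--exclusion over the quads, within the event that all triples weigh more than $t$.

The probability that a quad weighs at most $t$, while $j$ triples that meet it weigh more, is
\begin{equation}\label{eq:H}
H_j(t)\defeq\int_{u\in[0,1]^4,\ \sum u_i\le t}\ \prod_{i=1}^jP_2(t-u_i)\dd u .
\end{equation}
For two quads $S$ and $T$, condition on the weights in $S\cup T$. A triple with one point $i$ in $S\cup T$ weighs more than $t$ with probability $P_2(t-u_i)$. For a triple with two points $i,j$ in $S\cup T$, the probability is at most $(1-t+u_i+u_j)_+$. Let $K(t)$ be the integral of the product of these factors over all nonnegative weights on $S\cup T$ with $u(S)\le t$ and $u(T)\le t$. It is an upper bound on the probability that both quads weigh at most $t$ and all triples weigh more. By Sec.~\ref{sec:fam}, only the five cases in Tab.~\ref{t:pairs} occur.

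\begin{table}[h]\centering
\caption{Pairs of quads. In cases $c$ and $d$, the two lone points are in different quads.}\label{t:pairs}
\begin{tabular}{clcccc}\hline
&&&\multicolumn{3}{c}{triples that meet $S\cup T$ in}\\
case&quads&number&the common point&another lone point&two points\\\hline\hline
$a$&$\alpha\alpha$, intersecting&12&1&0&3\\
$b$&$\alpha\beta$&24&1&1&2\\
$c$&$\beta\beta$&6&0&2&2\\
$d$&$A_3$, intersecting&90&1&2&2\\
$e$&disjoint $\alpha\alpha$; disjoint in $A_3$&3; 15&0&0&4\\\hline
\end{tabular}
\end{table}

Bonferroni's inequality gives $R\le P_3^4-\Gamma$. Likewise, all sets of $A_3^\circ$ weigh more than $t$ with probability at most $P_3^5-\tilde\Gamma$. Here
\begin{align}
\Gamma&\defeq6H_4+4P_3H_3-(12K_a+24K_b+6K_c+3K_e),\label{eq:Gamma}\\
\tilde\Gamma&\defeq15P_3H_4-(90K_d+15K_e).
\end{align}
We use these bounds for $t\le3/2$, and the trivial bounds $P_3^4$ and $P_3^5$ for $t>3/2$. On $[0,1]$, all the functions are polynomials, given in the appendices.

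On $[1,3/2]$, we use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{prekopa}. It shows that every $P_j$, $H_j$, and $K$ is log-concave in $t$. A log-concave function lies above its exponential interpolant between two points, so
\begin{equation}\label{eq:gm}
\int_a^bf\dd t\ge(b-a)\sqrt{f(a)f(b)} .
\end{equation}
It also lies below its exponential tangents. Thus $K(1+\tau)\le K(1)e^{\kappa\tau}$ for $\tau\ge0$, where $\kappa$ is the left derivative of $\log K$ at $1$. For $0\le\tau\le1/2$, the values in Appendix~\ref{app:K} give, at $t=1+\tau$,
\begin{align}
12K_a+24K_b+6K_c+3K_e&\le0.0101\,e^{1.28\tau},\label{eq:tan1}\\
90K_d+15K_e&\le0.01616\,e^{0.22\tau}.\label{eq:tan2}
\end{align}
A sum of exponentials is log-convex, so it suffices to compare the sums of tangents with the right-hand sides at $\tau=0$ and $\tau=1/2$.

Divide $[1,3/2]$ into intervals $I_1,\ldots,I_5$ of length $1/10$. In \eqref{eq:Gamma}, replace $H_4$ and $P_3H_3$ by the exponential interpolants of their lower bounds from Appendix~\ref{app:H}, and apply \eqref{eq:tan1}. The result is a decreasing lower bound on $\Gamma$. By \eqref{eq:gm}, its mean on $I_i$ is at least $\gamma_i$, where
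\begin{equation}
(\gamma_1,\ldots,\gamma_5)=(0.0740,\ 0.0632,\ 0.0464,\ 0.0276,\ 0.0101).
\end{equation}
If $w\ge0$ is nonincreasing on $(1,3/2)$, Chebyshev's integral inequality on each $I_i$ now gives
\begin{equation}\label{eq:main}
\int_0^\infty wR\dd t\le\int_0^\infty wP_3^4\dd t-\int_0^1w\Gamma\dd t-\sum_{i=1}^5\gamma_i\int_{I_i}w\dd t .
\end{equation}
Tab.~\ref{t:R} evaluates this for the four weights that we need.

\begin{table}[h]\centering
\caption{The terms of \eqref{eq:main}. The weight $w_{16}$ is defined in \eqref{eq:w16}.}\label{t:R}
\begin{tabular}{lcccc}\hline
$w(t)$&$\int wP_3^4\le$&$\int_0^1w\Gamma\ge$&$\sum\gamma_i\int_{I_i}w\ge$&$\int wR\le$\\\hline\hline
$1$&0.98208&0.02874&0.02213&0.93121\\
$P_2(t)$&0.77759&0.01975&0.00767&0.75017\\
$1-P_1(t-1)$&0.02598&0&0.00389&0.02209\\
$w_{16}(t)$&0.60811&0.01403&0.00474&0.58934\\\hline
\end{tabular}
\end{table}

For $A_3^\circ$, polynomial integration gives $\int_0^\infty P_3^5\le0.91649$ and $\int_0^1\tilde\Gamma\ge0.03559$. Applying \eqref{eq:gm} to $P_3H_4$ on each $I_i$, together with \eqref{eq:tan2}, gives $\int_1^{3/2}\tilde\Gamma\ge0.026515-0.008542>0.01797$. With \eqref{eq:A2}, we have proved
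\begin{equation}\label{eq:A23}
\varphi(A_2^\circ)\le0.75017,\qquad\varphi(A_3^\circ)\le0.86293 .
\end{equation}

\subsection{Adding further sets}

A cruder estimate suffices for the remaining sets. The argument is in the style of Boppana and Spencer \cite{bs}. It uses Harris's inequality, which says that increasing events of independent variables are positively correlated \cite{harris}.

Add sets $S_1,\ldots,S_M$ of size $s$, one at a time, to a family $\cF$. Suppose that $S=S_j$ contains none of the sets $T$ already present. Adding it lowers $\varphi$ by at least
\begin{equation}
\int_0^1\Pr[u(S)\le t\text{ and }u(T)>t\text{ for all these }T]\dd t .
\end{equation}
The event $u(S)\le t$ has probability $t^s/s!$. Condition on it and on the weights in $S$. For each $T$, put $i=|T\cap S|$, $r=|T\setminus S|$, and $y=1-u(T\cap S)/t\in[0,1]$. By the inequalities of Harris and Bernoulli, all $T$ weigh more than $t$ with conditional probability at least
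\begin{equation}
\prod_T\big(1-y^rt^r/r!\big)\ge\prod_T\big(1-t^r/r!\big)^{y^r}.
\end{equation}
The mean of $y^r$ over the simplex $u(S)\le t$ is $\binom si/\binom{s+r}i$. Let $Me_r$ be the sum of these means over all combinations $(S_j,T)$ with $|T\setminus S_j|=r$. Jensen's inequality, applied to the weights in $S_j$ and to $j$, shows that $\varphi$ decreases in total by at least
\begin{equation}\label{eq:add}
M\int_0^1\frac{t^s}{s!}\prod_{r\ge1}\Big(1-\frac{t^r}{r!}\Big)^{e_r}\dd t .
\end{equation}
The exponents may be rounded up. Also, $1-t^{r+1}/(r+1)!\ge(1-t^r/r!)^{1/(r+1)}$ on $[0,1]$. We may therefore count two disjoint quads as if they shared a point, and two quints as if they shared more points than they do, up to two.

\begin{table}[h]\centering
\caption{Applications of \eqref{eq:add}. Exponents are rounded up and the last column down.}\label{t:add}
\begin{tabular}{clccccccl}\hline
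row&sets added&$M$&$s$&$e_1$&$e_2$&$e_3$&$e_4$&decrease\\\hline\hline
1&any ten quads to the singleton of $A_1$&10&4&1&0&2.58&0&0.0115\\
2&quints to $A_2^\circ$&23&5&0.73&5.48&4.11&4.49&0.00091\\
3&the same, avoiding a random point $k$&$46/3$&5&0.66&4.38&2.88&2.70&0.00096\\
4&quints to the singleton of $B_1$&42&5&1&0&7.33&0&0.0047\\
5&quints to the triples of $B_3$&33&5&0&3.25&4.36&2.83&0.0069\\\hline
\end{tabular}
\end{table}

Tab.~\ref{t:add} lists five applications. Rows 1 and 4 have $Me_3=45\cdot\frac47$ and $Me_3=861\cdot\frac5{14}$. In row 5,
\begin{equation}
33\,(e_2,e_3,e_4)=\big(150\cdot\tfrac57,\ \ 15+360\cdot\tfrac5{14},\ \ 168\cdot\tfrac59\big).
\end{equation}
In row 2, the incidences ($i$)--($iv$) give
\begin{equation}
23\,(e_1,\ldots,e_4)=\big(20\cdot\tfrac56,\ \ 3+84\cdot\tfrac57+132\cdot\tfrac{10}{21},\ \ 8+32\cdot\tfrac58+186\cdot\tfrac5{14},\ \ 66+67\cdot\tfrac59\big).
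\end{equation}
In row 3, all sets through a uniformly random point $k$ are discarded, and the decrease is averaged over $k$. A quint $S$ remains with probability $2/3$. Given this, $T$ remains with probability $1-r/10$. Including $k$ in Jensen's inequality thus multiplies $M$ by $2/3$ and $e_r$ by $1-r/10$.

\subsection{Two scaling identities}

Both identities come from the standard dissection of a cube into pyramids. First, the function $f(u)=\min_{S\in\cF}u(S)$ is homogeneous of degree one. Splitting $[0,1]^n$ according to the largest coordinate gives
\begin{equation}\label{eq:max}
\sum_{k=1}^n\E[f(u)\mid u_k=1]=(n+1)\varphi(\cF).
\end{equation}

Second, consider a family of quads on $\ell$ points. Let $m$ be the smallest weight, attained at the point $p$. It has density $\ell(1-m)^{\ell-1}$ and mean $1/(\ell+1)$, and it is independent of $p$. Given $m$ and $p$, the variables $u_i'=(u_i-m)/(1-m)$ for $i\ne p$ are independent and uniform on $[0,1]$, and
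\begin{equation}\label{eq:min}
\min_Su(S)=4m+(1-m)\min_Su'(S\setminus\{p\}).
\end{equation}
For the $14$ quads of $B_2$, the last minimum is a variable $Z$ as above. For the $20$ quads of $B_4$, it is the minimum over a family $A_3^\circ$.

\section{Dimension 14: The Shortened Code}

For a family $\cF$ on $15$ points, let $\cF^k$ consist of its sets that avoid $k$. Then $\cF(z)^k$ is the family associated with the words of $\cN_{15}$ that have $c_k=z_k$, and these words form a copy of $\cN_{14}$. Averaging over $z$ and $k$ gives
\begin{equation}\label{eq:W14}
128\,W_{14}\le\tfrac1{15}\,(15\,\Sigma_1+105\,\Sigma_2+7\,\Sigma_3),
\end{equation}
where $\Sigma_d$ is the largest value of $\sum_k\varphi(\cF^k)$ among families of type $A_d$.

In type $A_1$, fourteen choices of $k$ leave the singleton and ten quads. The remaining choice leaves all $14$ quads. Row 1 of Tab.~\ref{t:add}, \eqref{eq:min}, and Tab.~\ref{t:R} give
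\begin{equation}
\Sigma_1\le14\,(0.5-0.0115)+\tfrac4{15}+\tfrac{14}{15}\cdot0.93121<7.9748 .
\end{equation}

For the other types, let $M_k$ be the least weight in $\cF^k$. When $u_k=1$, we have $M_k\le f(u)+\sum_{S\ni k}(M_k-1-u(S\setminus\{k\}))_+$. Hence \eqref{eq:max} yields
\begin{equation}\label{eq:short}
\sum_k\varphi(\cF^k)\le16\,\varphi(\cF)+\sum_{S\in\cF}\sum_{k\in S}\int_0^\infty\Pr[u(S\setminus\{k\})\le\tau,\ M_k>1+\tau]\dd\tau .
\end{equation}
We apply this to $A_2^\circ$ and $A_3^\circ$ and bound the integrals according to the size of $S$.

If $S$ is the pair, then $M_k=Z$ is independent of $u(S\setminus\{k\})$. Each of the two integrals is at most $0.02209$, by Tab.~\ref{t:R}.

If $S$ is a triple, we bound $M_k$ using only the other triples and, in $A_2^\circ$, the pair. The $12$ integrals for $A_2^\circ$ and the $15$ for $A_3^\circ$ are each at most, respectively,
\begin{equation}
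\int_1^2\big(1-P_2(t-1)\big)P_2(t)P_3(t)^3\dd t<0.001275,\qquad
\int_1^3\big(1-P_2(t-1)\big)P_3(t)^4\dd t<0.00449 .
\end{equation}

If $S$ is a quad, then $u(S\setminus\{k\})\le\tau$ has probability at most $\tau^3/6$. Suppose that $S\setminus\{k\}$ meets $j$ triples. None of them contains $k$. Given weights on $S\setminus\{k\}$ with sum at most $\tau$, these triples all weigh more than $1+\tau$ with probability
\begin{equation}
\prod_{i=1}^j\tfrac12(1-\tau+u_i)_+^2\le2^{-j}(1-\tau+\tau/j)_+^{2j},
\end{equation}
by the inequality of arithmetic and geometric means. In $A_2^\circ$, there are $28$ choices of $(S,k)$ with $j=3$ and $12$ with $j=2$, and the pair contributes a factor $(1-\tau)_+^2/2$. In $A_3^\circ$, there are $60$ choices, all with $j=3$. The two totals are at most
\begin{gather}
\int_0^1\frac{\tau^3(1-\tau)^2}{12}\Big[\tfrac{28}8\big(1-\tfrac{2\tau}3\big)^6+\tfrac{12}4\big(1-\tfrac\tau2\big)^4\Big]\dd\tau<0.00163,\\
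\frac{60}{48}\int_0^{3/2}\tau^3\big(1-\tfrac{2\tau}3\big)^6\dd\tau<0.00754 .
\end{gather}

We insert these bounds and \eqref{eq:A23} into \eqref{eq:short}, and then restore the quints of $A_2$ by row 3 of Tab.~\ref{t:add}. This gives
\begin{align}
\Sigma_2&\le16\cdot0.75017+2\cdot0.02209+12\cdot0.001275+0.00163-15\cdot0.00096=12.04943,\\
\Sigma_3&\le16\cdot0.86293+15\cdot0.00449+0.00754=13.88177 .
\end{align}
By \eqref{eq:W14}, $128\,W_{14}<98.80$. Since $V^{2/n}=2$, \eqref{eq:G} yields
\begin{equation}
G(\cQ_{14})<\frac{14/12+98.80/128}{28}<0.069\,234 .
\end{equation}
This is below the NSM $0.069\,261\,78$ of the parametric lattice in \cite{param}.

\section{Dimension 15: The Punctured Code}

Rows 1 and 2 of Tab.~\ref{t:add} and \eqref{eq:A23} give
\begin{equation}
128\,W_{15}\le15\,(0.5-0.0115)+105\,(0.75017-0.00091)+7\cdot0.86293<92.05 .
\end{equation}
Therefore
\begin{equation}
G(\cQ_{15})<\frac{15/12+92.05/128}{15\cdot2^{14/15}}<0.068\,743,
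\end{equation}
which is below the NSM $0.06887$ of $\Lambda_{15}^*$.

\section{Dimension 16: The Full Code}

Only type $B_2$ needs a further calculation. The weight $L$ of its pair is independent of the quads, and for $x\ge0$,
\begin{equation}
\Phi(x)\defeq\E\min(L,x)=x-\tfrac16x^3+\tfrac13(x-1)_+^3-\tfrac16(x-2)_+^3 .
\end{equation}
Put $\psi(t)\defeq\E\,\Phi(4m+(1-m)t)$, where $m$ has density $14(1-m)^{13}$. By \eqref{eq:min}, $\varphi$ is at most $\E\psi(Z)$, and for each position of the smallest weight,
\begin{equation}
\E\psi(Z)=\psi(0)+\int_0^\infty\psi'R\dd t,\qquad
\psi(0)\le\tfrac4{15}-\tfrac4{255}+\tfrac8{255}\big(\tfrac34\big)^{17}<0.25122 .
\end{equation}
The derivative is $\psi'(t)=14\int_0^1r^{14}P_2(4-r(4-t))\dd r$. It vanishes for $t\ge2$. On $[0,2]$, it equals $w_{16}(t)-\frac7{510}\big(\frac2{4-t}\big)^{15}$, where
\begin{equation}\label{eq:w16}
w_{16}(t)\defeq\begin{cases}
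\frac{224}{255}-\frac7{34}t-\frac7{17}t^2+\frac{21}{340}\big(\frac3{4-t}\big)^{15},&0\le t\le1,\\
\frac7{510}-\frac7{68}(2-t)+\frac7{17}(2-t)^2,&1<t\le2,\\
0,&t>2.
\end{cases}
\end{equation}
Thus $0\le\psi'\le w_{16}$, and Tab.~\ref{t:R} gives $\varphi\le0.25122+0.58934=0.84056$ for type $B_2$.

For $B_1$ and $B_3$, we use rows 4 and 5 of Tab.~\ref{t:add}. For $B_4$, we use \eqref{eq:min} and \eqref{eq:A23}. Together,
\begin{equation}
256\,W_{16}\le16\,(0.5-0.0047)+120\cdot0.84056+112\,(0.91649-0.0069)+7\cdot\frac{4+16\cdot0.86293}{17}<218 .
\end{equation}
Hence
\begin{equation}
G(\cQ_{16})<\frac{16/12+218/256}{32}<0.068\,279,
\end{equation}
which is below the NSM $0.068\,297\,62$ of the Barnes--Wall lattice. This completes the proof of Theorem~\ref{th}.

\section{Conclusions}

One nonlinear code yields better quantizers than the best reported lattices in dimensions $14$, $15$, and $16$. This does not contradict the conjectures in \cite{param,opt}, which concern lattices only. If those conjectures hold, then Theorem~\ref{th} implies that no lattice is an optimal quantizer in any of these three dimensions, even among tessellations by congruent regions.

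Our values are upper bounds. They ignore all sets of more than five points and capture only part of the gain from the quints. The exact NSMs remain to be determined, and we do not claim that the $\cQ_n$ are optimal. In dimension $13$, our estimates are not sharp enough to compete with the lattice in \cite{param}.

\appendices

\section{Integrals for One Quad}\label{app:H}

Both appendices use Dirichlet's formula
\begin{equation}\label{eq:dir}
\int_{u\ge0,\ u_1+\cdots+u_s\le x}\ \prod_{i=1}^s\frac{u_i^{a_i}}{a_i!}\dd u=\frac{x_+^{s+a}}{(s+a)!},\qquad a=\sum_ia_i .
\end{equation}
For polynomials in a formal variable $\zeta$, define a linear map by $[\zeta^a]_x\defeq x_+^{4+a}/(4+a)!$.

For $t\le1$, the factors in \eqref{eq:H} are $1-(t-u_i)^2/2$. Hence
\begin{equation}
H_j(t)=\frac{t^4}{24}\sum_{i=0}^j\binom ji\mu_i\Big({-\frac{t^2}2}\Big)^i,\qquad\mu_i\defeq24\,[(1-2\zeta+2\zeta^2)^i]_1,
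\end{equation}
where $(\mu_0,\ldots,\mu_4)\approx(1,\ 0.6666667,\ 0.4309524,\ 0.2675132,\ 0.1568935)$.

For $t=1+\tau$ with $0\le\tau\le1/2$, and for $0\le u\le t$,
\begin{equation}
P_2(t-u)=\tfrac12(1-\tau+u)^2-(u-\tau)_+^2 .
\end{equation}
Put $q\defeq\frac12(1-\tau)^2+(1-\tau)\zeta+\zeta^2$. Then
\begin{equation}\label{eq:Hlow}
H_j(1+\tau)\ge\sum_{i=0}^j\binom ji(-2)^i\,[\zeta^{2i}q^{j-i}]_{1+\tau-i\tau}-4\,[q^{j-1}]_\tau .
\end{equation}
Indeed, by \eqref{eq:dir}, the sum is the integral \eqref{eq:H} without the constraints $u_i\le1$. If one coordinate exceeds $1$, the other three sum to less than $\tau$. Keeping $j-1$ of their factors and bounding the remaining factor by $1$ shows that each of these four regions contributes at most $[q^{j-1}]_\tau$. Tab.~\ref{t:H} lists the values of \eqref{eq:Hlow}, rounded down.

\begin{table}[h]\centering
\caption{Lower bounds on $H_3$ and $H_4$.}\label{t:H}
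\begin{tabular}{crrrrrr}\hline
$t$&1.0&1.1&1.2&1.3&1.4&1.5\\\hline\hline
$10^3H_3$&12.073&12.522&11.853&10.304&8.222&5.990\\
$10^3H_4$&7.881&7.212&5.887&4.320&2.845&1.668\\\hline
\end{tabular}
\end{table}

\section{Integrals for Two Quads}\label{app:K}

Let $t\le1$. For intersecting quads, write the weight of the common point as $t(1-y)$, and the other weights as $ty\xi_i$ and $ty\xi_i'$ for $i=1,2,3$. The region of integration has volume $t^7/252$. Under the uniform distribution on it, $y$, $\xi$, and $\xi'$ are independent, $\E y^k=7/(7+k)$, and $\xi$ and $\xi'$ are uniform on $\{\xi\ge0\colon\xi_1+\xi_2+\xi_3\le1\}$. The factors of the triples are
\begin{equation}
\sigma=1-\tfrac12t^2y^2,\qquad\delta_i=1-t+ty(\xi_i+\xi_i'),\qquad
\epsilon=1-\tfrac12t^2(1-y\xi_3)^2,\qquad\epsilon'=1-\tfrac12t^2(1-y\xi_3')^2 .
\end{equation}
In cases $a$, $b$, $c$, and $d$, we have $K=t^7k(t)/252$, where $k(t)$ is, respectively,
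\begin{equation}
\E\,\sigma\delta_1\delta_2\delta_3,\qquad\E\,\sigma\delta_1\delta_2\epsilon,\qquad\E\,\delta_1\delta_2\epsilon\epsilon',\qquad\E\,\sigma\delta_1\delta_2\epsilon\epsilon' .
\end{equation}
In case $e$, we have $K=t^8k(t)/576$ with $k(t)=\E\prod_{i=1}^4(1-t+t\xi_i+t\xi_i')$, where $\xi$ and $\xi'$ are independent and uniform on the corresponding simplex in $\R^4$. Expansion by \eqref{eq:dir} gives, to six decimals,
\begin{align*}
k_a&=1-1.6875t+0.511111t^2+0.493333t^3-0.331439t^4+0.051926t^5,\\
k_b&=1-1.125t-0.409028t^2+0.776389t^3-0.076515t^4-0.130145t^5+0.031834t^6,\\
k_c&=1-1.125t-0.340278t^2+0.697222t^3-0.074937t^4-0.108460t^5+0.026452t^6,\\
k_d&=1-1.125t-0.729167t^2+1.125t^3+0.060290t^4-0.36875t^5+0.051222t^6+0.039672t^7-0.009172t^8,\\
k_e&=1-2.4t+2.08t^2-0.761905t^3+0.097381t^4 .
\end{align*}
Tab.~\ref{t:K} gives the values needed for \eqref{eq:tan1} and \eqref{eq:tan2}.

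\begin{table}[h]\centering
\caption{Upper bounds on $k(1)$ and on the logarithmic slope $\kappa$ of $K$ at $1$.}\label{t:K}
\begin{tabular}{cccccc}\hline
case&$a$&$b$&$c$&$d$&$e$\\\hline\hline
$k(1)$&0.037431&0.067536&0.075001&0.044096&0.015477\\
$\kappa$&0.29&1.38&1.71&0.22&$-0.79$\\\hline
\end{tabular}
\end{table}

For checking Tab.~\ref{t:R}, the integrals of $\Gamma$ against $1$, $t$, and $t^2$ over $[0,1]$ are approximately $0.028743$, $0.022241$, and $0.017973$. Those of $P_3^4$ are approximately $0.855350$, $0.385872$, and $0.239249$. The only nonpolynomial integrals in that table are
\begin{equation}
\int_0^1\Big(\frac3{4-t}\Big)^{15}P_3^4\dd t<0.1434,\qquad\int_0^1\Big(\frac3{4-t}\Big)^{15}\Gamma\dd t>0.01235 .
\end{equation}

\end{document}
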